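\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PK}{\mathcal P_K}
\newcommand{\Sn}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\begin{frontmatter}
\title{Second-Order Convergence of Undamped ADMM for Regularized Projection Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhai, Xu, Wu and Li proved that a limit of their ADMM for regularized projection matrix approximation is a KKT point, provided that an eigengap is present at the limit. We strengthen this conclusion to second-order optimality and prove the eigengap. Existing saddle-avoidance theorems do not apply, because the undamped iteration collapses open sets onto sets of measure zero. We replace invertibility by an invariant cone field. Under an explicit lower bound on the ADMM penalty parameter, a random primal start avoids strict saddles almost surely, for every affinity matrix. For almost every affinity matrix and piecewise smooth penalties, the iterates then converge linearly to a strict local minimizer. The same conclusions hold on the whole range $\rho>\lambda\ell$, from a random primal-dual start, after adding an arbitrarily small quadratic term that leaves the problem unchanged. Some such condition is necessary: for every $\rho>\lambda\ell$, including the original $\rho=3\lambda\ell$, we construct a problem on which an open set of starts reaches a strict local maximizer in finitely many steps.
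\end{abstract}
\end{frontmatter}

\section{Introduction}
In community detection, $n$ objects are to be divided into $K$ groups on the basis of a symmetric affinity matrix $A$. Spectral clustering first replaces $A$ by the nearest element of $\PK$, the set of rank-$K$ orthogonal projection matrices. The projection matrix of a true partition is also bounded, non-negative and sparse. To encourage these properties, Zhai, Xu, Wu and Li~\cite{ZXWL} proposed the regularized projection matrix approximation (RPMA) problem
\begin{equation}\label{rpma}
\min_{X\in\PK}F(X):=\|A-X\|^2+h(X),\qquad h(X):=\lambda\sum_{i,j}g(X_{ij}),\quad g\in\mathcal G .
\end{equation}
Here $\lambda>0$, $\|\cdot\|$ is the Frobenius norm, and $\mathcal G$ consists of the non-negative convex functions with an $\ell$-Lipschitz derivative.

They solve \eqref{rpma} by the Alternating Direction Method of Multipliers (ADMM) with penalty parameter $\rho=3\lambda\ell$. Their main theorem says that a limit $(X^*,Y^*,\Lambda^*)$ satisfies the KKT condition if the $K$-th and $(K+1)$-th eigenvalues of $W^*=2A+\rho Y^*-\Lambda^*$ differ. The KKT condition also holds at saddles and maximizers, and second-order optimality of the limit is left open in~\cite{ZXWL}.

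The usual route to such a result has two steps. The points trapped near a strict saddle form a null set, and preimages of null sets under the iteration are null. The second step is false for this ADMM. The eigenprojection forgets the directions normal to $\PK$, and the multiplier forgets the entries at which $g$ is affine. We deal with this in two ways.

{\it Following the collapsed set:} We accept that the iterates fill only a lower-dimensional set, and show that this set stays within $45^\circ$ of the tangent spaces of $\PK$. It therefore crosses the trapped sets transversally.

{\it Lifting the penalty:} Adding $\varepsilon z^2/2$ to $g$ changes $F$ by a constant on $\PK$. It makes the iteration injective, and volume-expanding wherever the eigengap is small.

The paper makes three contributions. First, for the unmodified ADMM we prove almost sure second-order optimality under an explicit bound on the multipliers (Theorem~\ref{main}, setting (a)). Only the primal start has to be random, and $\rho=3\lambda\ell$ is covered for the Huber penalty with a small threshold. Second, with the lifted penalty we obtain the same conclusion for every $\rho>\lambda\ell$ (setting (b)). In both settings the eigengap is a conclusion, and for almost every $A$ the limit is a strict local minimizer, approached at a linear rate. Third, we show that with neither condition the conclusion is false (Theorem~\ref{counter}).

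\subsection{Related works}
First-order convergence of nonconvex ADMM is well understood~\cite{LP,WYZ,TP}. Applied to \eqref{rpma}, the analysis of Themelis and Patrinos~\cite{TP} already gives stationarity of cluster points for every $\rho>\lambda\ell$, and convergence of the whole sequence for semialgebraic $g$. Lemma~\ref{descent} below is a special case of their work. Recent results on manifold ADMM~\cite{LYCM,SDH} allow nonsmooth penalties, and their guarantees concern KKT points. Liang and Zhai~\cite{LZ} derive the second-order conditions for \eqref{rpma}, study its landscape for small $\lambda$, and develop Riemannian gradient methods.

The two-step argument for saddle avoidance is that of Lee et al.~\cite{Lee}. For smooth objectives it has been applied to gradient and Bregman variants of ADMM~\cite{HLR,LZL} and to Douglas--Rachford splitting~\cite{LY}. For nonsmooth weakly convex objectives, Davis and Drusvyatskiy~\cite{DD} and Atenas~\cite{Atenas} damp the iteration. Mu\c{s}at and Boumal~\cite{MB} require only that preimages of null sets be null, which is the property that fails here. To our knowledge, no earlier result covers the undamped, singular iteration, or shows that it can fail in the range $\rho>\lambda\ell$.

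Invariant cones are a classical tool of hyperbolic dynamics, and Lemma~\ref{trap} is the usual estimate behind the center-stable manifold theorem~\cite{KH}. Nondegeneracy under a generic linear perturbation, and the linear rates that follow from it, are also known ideas~\cite{DIL,HY}. We include the short versions that we need.

\section{Constraints and Penalties}
Throughout, $1\le K<n$ and $L:=\lambda\ell>0$. The matrix $A$ and all iterates lie in the space $\Sn$ of symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. The spectral norm is $\|\cdot\|_2$, and linear maps on $\Sn$ carry the operator norm induced by $\|\cdot\|$.

Three penalties are used in~\cite{ZXWL}.
\begin{itemize}
\item The bounded penalty is $g(z)=\operatorname{dist}(z,[\alpha,\beta])^2$, with $\ell=2$.
\item The non-negativity penalty is its case $\alpha=0$, $\beta=+\infty$.
\item The sparsity (Huber) penalty equals $z^2/(2\delta)$ for $|z|\le\delta$ and $|z|-\delta/2$ otherwise, with $\ell=1/\delta$.
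\end{itemize}
None of them is $C^2$. We call a matrix $X$ \emph{regular} if $g$ is $C^2$ near each entry of $X$. We call $g$ \emph{almost $C^2$} if it is $C^2$ on an open set with null complement. All three penalties are almost $C^2$.

Since $\|X\|^2=K$ on $\PK$, the \emph{lifted penalty} $g(z)+\varepsilon z^2/2$, with $\varepsilon>0$, defines the same problem \eqref{rpma} up to an additive constant. It is strongly convex, and $\ell$ becomes $\ell+\varepsilon$.

\section{Second-order optimal condition}
\subsection{KKT Condition and Hessian}
The orthogonal projection onto the tangent space $T_X$ of $\PK$ is
\[
\Pi_XV=XV(I-X)+(I-X)VX,
\]
and we put $\Pi_X^\perp=I-\Pi_X$. With $C(X):=2A-\nabla h(X)$, the Riemannian gradient is $\grad F(X)=-\Pi_XC(X)$. It vanishes exactly when $X$ commutes with $C(X)$. This is the KKT condition of~\cite{ZXWL}: $X=UU^T$, where the columns of $U$ are orthonormal eigenvectors of $C(X)$.

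Suppose that $C$ commutes with $X$. Take an orthonormal basis in which $X=\diag(I_K,0)$ and $C=\diag(c_1,\dots,c_n)$. Define $\mathcal L_C:T_X\to T_X$ by $(\mathcal L_CV)_{ij}=(c_i-c_j)V_{ij}$ for $i\le K<j$. Differentiating $\Pi_XC=XC+CX-2XCX$ with respect to $X$ in a direction $V\in T_X$ gives $-\mathcal L_CV$. Hence the Riemannian Hessian at a regular KKT point is (see also~\cite{LZ})
\begin{equation}\label{hess}
\cH V=\mathcal L_{C(X)}V+\Pi_X\big(\lambda g''(X)\circ V\big),\qquad V\in T_X,
\end{equation}
where $g''$ and the product $\circ$ act entrywise in the original basis. If $\cH\succ0$, then $X$ is a strict local minimizer. If $\cH$ has a negative eigenvalue, we call $X$ a \emph{strict saddle}.

\subsection{Geometric Interpretation}
The KKT points for $A$ correspond to the preimages of $A$ under the map
\[
\Phi(X,C)=\tfrac12\big(C+\nabla h(X)\big),
\]
defined on the normal bundle $\{(X,C):X\in\PK,\ \Pi_XC=0\}$. This bundle has dimension $N$, and degenerate KKT points are critical points of $\Phi$. Sard's theorem then yields the following fact, proved in the Appendix.

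\begin{proposition}\label{generic}
Let $g\in\mathcal G$ be almost $C^2$. For almost every $A\in\Sn$, problem \eqref{rpma} has finitely many KKT points, and each is regular with invertible $\cH$.
\end{proposition}

\section{Algorithm}
\subsection{Alternating Method}
Let $\mu_1(W)\ge\dots\ge\mu_n(W)$ be the eigenvalues of $W$, and put $\gap(W)=\mu_K(W)-\mu_{K+1}(W)$. Let $P(W)$ be the set of maximizers of $\ip{W}{\cdot}$ over $\PK$. From a start $(Y_0,\Lambda_0)$, the ADMM of~\cite{ZXWL} computes
\begin{equation}\label{admm}
\begin{aligned}
X_{k+1}&\in P(W_k),\qquad W_k=2A+\rho Y_k-\Lambda_k,\\
Y_{k+1}&=\argmin_Y\ h(Y)+\tfrac\rho2\|Y-X_{k+1}-\Lambda_k/\rho\|^2,\\
\Lambda_{k+1}&=\Lambda_k+\rho(X_{k+1}-Y_{k+1}).
\end{aligned}
\end{equation}
Ties may be broken arbitrarily. Unless stated otherwise, $\rho>L$.

Where $\gap(W)>0$, the map $P$ is single-valued and analytic~\cite{Kato}. In an eigenbasis of $W$, its derivative $Q=DP(W)$ divides the entries $(i,j)$ and $(j,i)$, $i\le K<j$, by $\mu_i-\mu_j$, and annihilates the other entries. Thus $Q$ is self-adjoint and positive semidefinite, with range $T_{P(W)}$ and norm $1/\gap(W)$.

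The iteration can be written in the single variable $Z_k=X_k+\Lambda_{k-1}/\rho$, $k\ge1$. Define a scalar function $p$ by
\begin{equation}\label{pdef}
\lambda g'\big(t-p(t)\big)=\rho\,p(t).
\end{equation}
It is nondecreasing and Lipschitz with constant $\tau:=L/(\rho+L)<1/2$, and we apply it to matrices entrywise. For $k\ge1$ we have $Y_k=Z_k-p(Z_k)$ and $\Lambda_k=\rho\,p(Z_k)=\nabla h(Y_k)$. Therefore $W_k=\rho\,w(Z_k)$ and $Z_{k+1}\in T(Z_k)$, where
\begin{equation}\label{T}
w(Z)=Z-2p(Z)+2A/\rho,\qquad T(Z)=P(w(Z))+p(Z).
\end{equation}
If $\gap(w(Z))>0$ and $p$ is differentiable at the entries of $Z$, then
\begin{equation}\label{DT}
DT(Z)=QR+E,\qquad Q=DP(w(Z)),\quad EV=p'(Z)\circ V,\quad R=I-2E\succ0 .
\end{equation}
The rank of $DT(Z)$ is at most $K(n-K)+\operatorname{rank}E$. So $DT$ is singular whenever $p'$ vanishes at more than $K(n-K)$ of the $N$ entries. For each of the three penalties this happens on an open set.

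\subsection{Convergence for ADMM}
The argument has four components, and all proofs are in the Appendix. The first is the descent of the envelope of~\cite{TP},
\[
\Psi(Y)=\min_{X\in\PK}\ \|A-X\|^2+h(Y)+\ip{\nabla h(Y)}{X-Y}+\tfrac\rho2\|X-Y\|^2 .
\]

\begin{lemma}\label{descent}
Every run is bounded, and $\Psi(Y_k)-\Psi(Y_{k+1})\ge\frac{\rho-L}2\|Y_{k+1}-Y_k\|^2$ for $k\ge1$. At every cluster point, $Y^*=X^*$, $\Lambda^*=\nabla h(X^*)$, $X^*\in P(W^*)$, and $X^*$ is a KKT point. If $A$ satisfies the conclusion of Proposition~\ref{generic}, every run converges R-linearly.
\end{lemma}

The second describes the orbits trapped near a saddle. Call $Z^*$ a \emph{saddle state} if $\gap(w(Z^*))>0$, $T(Z^*)=Z^*$, and $X^*=P(w(Z^*))$ is a strict saddle.

\begin{lemma}\label{trap}
Let $Z^*$ be a saddle state. There are $\theta>1$ and a unit vector $\xi\in\Sn$ with $DT(Z^*)^T\xi=\theta\xi$ and the following property. For each $a>0$ there is an open ball $\mathcal O$ about $Z^*$ such that
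\[
|\ip{\xi}{Z-\tilde Z}|\le a\|Z-\tilde Z\|
\]
whenever the forward orbits of $Z$ and $\tilde Z$ both lie in $\mathcal O$.
\end{lemma}

The third is our substitute for invertibility. Put
\[
\sigma=\frac{\rho-L}{16\rho},\qquad \mathcal K_X=\{z\in\Sn:\|\Pi_X^\perp z\|\le\|\Pi_Xz\|\}.
\]

\begin{lemma}\label{cone}
Let $X\in\PK$ and $\|W-X\|_2\le\sigma$. Then $\gap(W)>0$, and $X'=P(W)$ and $Q=DP(W)$ satisfy
\begin{equation}\label{close}
\max\{\|Q-\Pi_{X'}\|,\ \|\Pi_{X'}-\Pi_X\|\}\le16\sigma/7<1/7 .
\end{equation}
If $z\in\mathcal K_X\setminus\{0\}$ and $\|q\|^2\le\tau\ip qz$, then $Q(z-2q)+q\in\mathcal K_{X'}\setminus\{0\}$.
\end{lemma}

Here $q$ stands for the variation of $p(Z)$ caused by a variation $z$ of $Z$. Only an inequality is required of it, so the iterates may land on the breakpoints of $g'$. Since $W_k-\rho X_k=2A+\Lambda_{k-1}-2\Lambda_k$, the lemma applies at every step of a run that satisfies
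\begin{equation}\label{M}
16\,\|2A+\Lambda_{k-1}-2\Lambda_k\|_2\le\rho-\lambda\ell\qquad\text{for all }k\ge1.
\end{equation}

The fourth component handles strongly convex penalties, with no bound on the multipliers.

\begin{lemma}\label{lift}
Let $g\in\mathcal G$ be strongly convex. If $\mathcal E\subset\Sn$ is null, so is $\{Z:T(Z)\cap\mathcal E\neq\emptyset\}$. Moreover, for almost every $Z_1$ the run meets no tie and $\limsup_k\gap(W_k)>0$.
\end{lemma}

\begin{theorem}\label{main}
Let $g\in\mathcal G$ and $\rho>\lambda\ell$. Run \eqref{admm} from a random start in one of two settings.
\begin{itemize}
\item[(a)] $\Lambda_0$ is fixed and $X_1$ has a density on $\PK$, as it does whenever $Y_0$ has a density on $\Sn$. The conclusions are asserted on the event that \eqref{M} holds.
\item[(b)] $g$ is strongly convex and $(Y_0,\Lambda_0)$ has a density on $\Sn\times\Sn$.
\end{itemize}
Then the following statements hold.
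\begin{itemize}
\item[(i)] For every $A$, almost surely: if the run converges, then $X^*$ is a KKT point and $\gap(W^*)>0$; if in addition $X^*$ is regular, then
\[
\cH\succeq0\qquad\text{and}\qquad\gap(W^*)\ge\rho-\lambda\ell .
\]
\item[(ii)] Let $g$ be almost $C^2$. For almost every $A$, almost surely, the run converges R-linearly, and $X^*$ is a strict local minimizer of \eqref{rpma} with $\cH\succ0$.
\end{itemize}
\end{theorem}

Condition \eqref{M} can be guaranteed in advance. Let $C_0=\nabla h(0)$, so that $p(C_0/\rho)=C_0/\rho$. The Lipschitz bound on $p$ gives $\|\Lambda_k-C_0\|\le\tau(\rho\sqrt K+\|\Lambda_{k-1}-C_0\|)$. As $\tau\rho/(1-\tau)=L$, induction yields
\[
\|\Lambda_k\|_2\le\Gamma:=\|C_0\|+\max\{L\sqrt K,\ \|\Lambda_0-C_0\|\}.
\]
The number $\Gamma$ does not depend on $\rho$. Thus, for every $g\in\mathcal G$, condition \eqref{M} holds for all $Y_0$ once
\[
\rho\ge\lambda\ell+32\|A\|_2+48\Gamma .
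\]
For the Huber penalty with $\Lambda_0=0$ we may take $\Gamma=\lambda n$ instead, because $|g'|\le1$. We obtain the following.

\begin{corollary}
Let $Y_0$ be the spectral solution plus an arbitrarily small nondegenerate Gaussian perturbation in $\Sn$. Conclusions (i) and (ii) hold with probability one in each of the following cases.
\begin{enumerate}
\item The Huber penalty, with $\Lambda_0=0$, $\rho=3\lambda\ell$ and $\delta\le\lambda/(16\|A\|_2+24\lambda n)$.
\item The bounded penalty with $\alpha\le0\le\beta$, or the non-negativity penalty, with $\Lambda_0=0$ and $\rho\ge(1+48\sqrt K)\lambda\ell+32\|A\|_2$.
\item Any of the three penalties, lifted with any $0<\varepsilon<2\ell$, with $\rho=3\lambda\ell$ and an independent nondegenerate Gaussian $\Lambda_0$.
\end{enumerate}
\end{corollary}

For example, the synthetic experiment in~\cite{ZXWL} has a $40\times40$ zero-one matrix and $\lambda\ge0.1$. There the inequality in the first case holds for all $\delta\le10^{-4}$.

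\section{Counterexamples}
The threshold $\lambda\ell$ cannot be lowered, in line with the general tightness result of~\cite{TP}. Take $g(z)=\ell z^2/2$, $0<\rho<L$ and $4\|A\|_2<L-\rho$. A limit would satisfy $X^*\in P(2A-(L-\rho)X^*)$. But every Rayleigh quotient of this matrix on the range of $X^*$ is smaller than every one on the kernel. So no run converges.

Our second theorem shows that the collapse caused by a singular iteration can defeat random initialization.

\begin{theorem}\label{counter}
Let $n=2$, $K=1$ and $\rho>\lambda\ell$. There are a matrix $A$, a penalty $g\in\mathcal G$ that is smooth outside a finite set, and a nonempty open set of starts $(Y_0,\Lambda_0)$ with the following property. From each of these starts, ADMM becomes constant after finitely many steps, $\gap(W^*)>0$, and $X^*$ is a regular KKT point with $\cH\prec0$. In particular, $X^*$ is a strict local maximizer of $F$.
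\end{theorem}

In the construction, the iteration collapses an open set first to an arc and then to a point. The trace of $Z_k$ then acts as a clock, which keeps the penalty from moving $X_k$ until $X_k$ arrives at the maximizer. The function $p$, the matrix $A/\rho$ and the orbits depend only on $\tau$. So at $\rho=3\lambda\ell$, an open set of these runs satisfies \eqref{M} with $16$ replaced by a smaller positive absolute constant. For that choice of $\rho$, condition \eqref{M} is sharp up to its constant.

\section{Conclusion}
We have strengthened the KKT guarantee for the ADMM of~\cite{ZXWL} to almost sure second-order optimality, and generically to linear convergence to a strict local minimizer. Either a bound on the multipliers or a lift of the penalty suffices, and one cannot dispense with both.

Several limitations remain. For exceptional $A$ we make no second-order claim at limits that have an entry on a breakpoint of $g'$. The linear rate is asymptotic, and the minimizer need not be global. Theorem~\ref{counter} uses a special matrix and a specially built penalty. We do not know whether \eqref{M} can be dropped for almost every $A$, or for the three penalties of Section~2.

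\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{generic}}
Each entry $X\mapsto X_{ij}$ is a nonconstant analytic function on the connected manifold $\PK$. Its differential vanishes only on a null set, so preimages of null sets are null. Hence the pairs $(X,C)$ with $X$ not regular form a null subset of the normal bundle. The image of this subset under the locally Lipschitz map $\Phi$ is null. On the remaining open set, $\Phi$ is a $C^1$ map between manifolds of equal dimension, so its critical values are null by Sard's theorem.

Take $A$ outside these two null sets, and let $X$ be a KKT point, with $C=C(X)$. Then $X$ is regular. Differentiating $\Pi_XC=0$ shows that the tangent vectors to the bundle are the pairs $(V,\dot C)$ with $V\in T_X$ and $\Pi_X\dot C=\mathcal L_CV$. If $\cH V=0$, then $(V,-\lambda g''(X)\circ V)$ is such a pair, and $D\Phi$ annihilates it. Hence $V=0$, and $\cH$ is invertible. The KKT points are therefore isolated. They form a compact set, so they are finite in number.\qed

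\subsection*{Proof of Lemma~\ref{descent}}
Let $k\ge1$. Since $\Lambda_k=\nabla h(Y_k)$, the point $X_{k+1}$ attains the minimum in $\Psi(Y_k)$. Smoothness and convexity of $h$ give
\begin{equation}\label{sandwich}
0\le F(X_{k+1})\le\Psi(Y_k)\le F(X)+\tfrac\rho2\|X-Y_k\|^2\qquad(X\in\PK).
\end{equation}
Put $y=Y_{k+1}-Y_k$ and $d=\Lambda_{k+1}-\Lambda_k$. Then $\|d\|\le L\|y\|$ and $X_{k+1}-Y_{k+1}=d/\rho$. Using $X_{k+1}$ as a competitor in $\Psi(Y_{k+1})$, we get
\begin{align*}
\Psi(Y_k)-\Psi(Y_{k+1})
&\ge h(Y_k)-h(Y_{k+1})+\ip{\nabla h(Y_{k+1})}{y}-\frac{\|d\|^2}\rho+\frac\rho2\|y\|^2\\
&\ge\frac{\|d\|^2}{2L}-\frac{\|d\|^2}\rho+\frac\rho2\|y\|^2\ \ge\ \frac{\rho-L}2\|y\|^2 .
\end{align*}
The second step is the standard lower bound for a convex function with $L$-Lipschitz gradient. Thus $r_k:=\|Y_{k+1}-Y_k\|\to0$, and $\|X_{k+1}-Y_k\|\le2r_k$. Since $\PK$ is compact, the run is bounded. Passing to the limit along a subsequence gives $Y^*=X^*$, $\Lambda^*=\nabla h(X^*)$ and $X^*\in P(W^*)$, where $W^*=C(X^*)+\rho X^*$. So $X^*$ commutes with $W^*$, and hence with $C(X^*)$.

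Now assume the conclusion of Proposition~\ref{generic}. The cluster set of $(Y_k)$ is finite, and it is connected because $r_k\to0$. So the run converges. The projection $\Pi_{X_{k+1}}$ annihilates both $W_k$ and $X_{k+1}$, which gives
\[
\grad F(X_{k+1})=\Pi_{X_{k+1}}\big(\rho(Y_k-X_{k+1})+\nabla h(X_{k+1})-\nabla h(Y_k)\big).
\]
This has norm at most $4\rho r_k$. Since $\cH$ is invertible, $\|X-X^*\|=O(\|\grad F(X)\|)$ near $X^*$. Hence $\|X_{k+1}-X^*\|$ and $\|Y_k-X^*\|$ are $O(r_k)$. By \eqref{sandwich}, $e_k:=\Psi(Y_k)-F(X^*)$ decreases to $0$, and $e_k=O(r_k^2)=O(e_k-e_{k+1})$. Therefore $e_k$ decays geometrically. So do $r_k$ and the errors in $X_k$, $Y_k$ and $\Lambda_k$.\qed

\subsection*{Proof of Lemma~\ref{trap}}
Since $Z^*-p(Z^*)=X^*$ is regular, $T$ is $C^1$ near $Z^*$. Write $M=DT(Z^*)=QR+E$ as in \eqref{DT}. Let $S$ be entrywise multiplication by $\lambda g''(X^*)/\rho$, so that $0\preceq S\prec I$. Then $E=S(I+S)^{-1}$ and $R=(I-S)(I+S)^{-1}$. The operator $RM=RQR+RE$ is self-adjoint and positive semidefinite. So $M$ is self-adjoint for the inner product $\ip{\cdot}{R\,\cdot}$, and its spectrum is non-negative. Also,
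\begin{equation}\label{cong}
R(M-I)=R\big(Q-(I-S)^{-1}\big)R .
\end{equation}

Since $w(Z^*)=X^*+C(X^*)/\rho$, the inverse of $Q$ on $T_{X^*}$ is $I+\mathcal L_{C(X^*)}/\rho$. Take $V\in T_{X^*}$ with $\ip V{\cH V}<0$. By \eqref{hess}, this means
\[
b_1:=\ip V{(I-S)V}>b_2:=\ip V{Q^{-1}V}>0 .
\]
For $y=(I-S)V$, the Cauchy--Schwarz inequality gives
\[
\ip y{Qy}\ge b_1^2/b_2>b_1=\ip y{(I-S)^{-1}y}.
\]
By \eqref{cong}, the largest eigenvalue $\theta$ of $M$ exceeds $1$. Choose an eigenvector $e$ for $\theta$ such that $\xi=Re$ has norm one. Then $M^T\xi=RMe=\theta\xi$.

Let $|\cdot|$ be the norm of $\ip{\cdot}{R\,\cdot}$. In this inner product, split $\Sn$ into the $\theta$-eigenspace and its orthogonal complement. On the complement, $M$ has norm at most some $\theta'\in[1,\theta)$. Fix $a'>0$. Choose $\eta>0$ so small that $\eta'=\eta(1+1/a')$ satisfies $\theta-\eta'>\theta'+a'\eta'$. Choose $\mathcal O$ so that $T-M$ is $\eta$-Lipschitz on it for $|\cdot|$.

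Write the difference of two orbits in $\mathcal O$ as $u_j+s_j$ according to the splitting. If $|u_j|>a'|s_j|$, then
\[
|u_{j+1}|\ge(\theta-\eta')|u_j|>(\theta'+a'\eta')|u_j|\ge a'|s_{j+1}|.
\]
The inequality then persists and $|u_j|\to\infty$, which is impossible in $\mathcal O$. Hence $|u_0|\le a'|s_0|$, and
\[
|\ip\xi{Z-\tilde Z}|=|\ip e{Ru_0}|\le a'|e|\,|Z-\tilde Z|\le a'|e|\,\|Z-\tilde Z\|.
\]
Take $a'=a/|e|$.\qed

\subsection*{Proof of Lemma~\ref{cone}}
By Weyl's inequality, the top $K$ eigenvalues of $W$ lie in $[1-\sigma,1+\sigma]$ and the others lie in $[-\sigma,\sigma]$. Since $\sigma<1/16$, the gap is positive and $\|Q-\Pi_{X'}\|\le2\sigma/(1-2\sigma)\le16\sigma/7$.

Next, $(I-X)X'(X'WX')=(I-X)(W-X)X'$. As $X$ and $X'$ have equal rank, this gives the Davis--Kahan bound
\[
\|X-X'\|_2=\|(I-X)X'\|_2\le\sigma/(1-\sigma).
\]
We have $\Pi_XV=\frac12(V-JVJ)$ with the orthogonal matrix $J=2X-I$. Hence $\|\Pi_X-\Pi_{X'}\|\le2\|X-X'\|_2$, and \eqref{close} follows.

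Normalize $\|z\|=1$. The hypothesis on $q$ gives $\|q\|\le\tau$ and $\|z-2q\|\le1$. Put $z'=Q(z-2q)+q$ and $\Pi=\Pi_{X'}$. Then
\[
\Pi z'=\Pi z-\Pi q+(Q-\Pi)(z-2q),\qquad\Pi^\perp z'=\Pi^\perp q .
\]
Here $\|\Pi z\|\ge1/\sqrt2-16\sigma/7$ and $\|\Pi q\|+\|\Pi^\perp q\|\le\sqrt2\,\tau$. Since $1-2\tau=(\rho-L)/(\rho+L)\ge8\sigma$, we conclude that
\[
\|\Pi z'\|-\|\Pi^\perp z'\|\ge\frac{1-2\tau}{\sqrt2}-\frac{32\sigma}7\ge\Big(4\sqrt2-\frac{32}7\Big)\sigma>0 .
\]
Thus $z'\in\mathcal K_{X'}\setminus\{0\}$.\qed

\subsection*{Proof of Lemma~\ref{lift}}
By strong convexity, the difference quotients of $p$ lie in $[m,\tau]$ for some $m>0$. Let $Z'\in T(Z)$ and $\tilde Z'\in T(\tilde Z)$, and write $\Delta$ for differences between the two points. The set-valued map $P$ is monotone, because it maximizes a linear function. Hence
\[
\ip{\Delta Z'}{\Delta w}\ge\ip{\Delta p}{\Delta w}\ge m(1-2\tau)\|\Delta Z\|^2 .
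\]
As $\|\Delta w\|\le\|\Delta Z\|$, we get $\|\Delta Z'\|\ge m(1-2\tau)\|\Delta Z\|$. So $T$ has a single-valued Lipschitz inverse on its range, which proves the first claim. The map $w$ is bi-Lipschitz, so the set $\{Z:\gap(w(Z))=0\}$ is null. By the first claim, almost every run avoids it.

For $r,\eta>0$, let $\mathcal S$ be the set of points whose whole orbit satisfies $\|Z_j\|\le r$ and $0<\gap(w(Z_j))\le\eta$. It is a bounded Borel set with $T(\mathcal S)\subset\mathcal S$. At almost every point of $\mathcal S$, \eqref{DT} gives
\[
\det DT=\det(Q+ER^{-1})\det R\ge\det(Q+mI)\,(1-2\tau)^N\ge m^{N-1}(1-2\tau)^N/\eta .
\]
Fix $\eta$ so that the last quantity is $2$. The map $T$ is injective and locally Lipschitz on the open set where the gap is positive. The area formula~\cite{EG} gives $\operatorname{vol}\mathcal S\ge\operatorname{vol}T(\mathcal S)\ge2\operatorname{vol}\mathcal S$, so $\mathcal S$ is null.

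A run without ties and with $\gap(W_k)\to0$ is bounded by Lemma~\ref{descent}. It therefore enters $\mathcal S$ for some integer $r$. By the first claim, the corresponding $Z_1$ form a null set.\qed

\subsection*{Proof of Theorem~\ref{main}}
By Lemma~\ref{descent}, a limit $X^*$ is a KKT point. If $\gap(W^*)>0$, then $Z^*=\lim Z_k$ is a fixed point of $T$. We first show, in each setting, that almost surely a limit has positive gap and is not a saddle state.

{\noindent\bf Setting (a).} The map $P$ is a submersion outside a closed null set. So $X_1$ has a density if $Y_0$ does.

Regard the run as a function of $X_1$. Let $\mathcal U\subset\PK$ be the Borel set of those $X_1$ for which \eqref{M} holds, that is, $\|w(Z_k)-X_k\|_2\le\sigma$ for all $k$. By Lemma~\ref{cone}, these runs have no ties, and their limits have positive gap.

{\it Step 1: tangent vectors stay in the cones.} For each $k$, the set of $X_1$ with $\gap(w(Z_j))>0$ for $1\le j<k$ is open and contains $\mathcal U$. On it, $Z_k$ and $p(Z_k)$ are locally Lipschitz functions of $X_1$. By Rademacher's theorem, at almost every point of $\mathcal U$ all these functions are differentiable.

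At such a point, let $z_k$ and $q_k$ be their derivatives in a direction $V\in T_{X_1}\setminus\{0\}$. Since $p$ is nondecreasing and $\tau$-Lipschitz, finite differences satisfy $\|\Delta p\|^2\le\tau\ip{\Delta p}{\Delta Z}$. Passing to the limit, and applying the chain rule only to the smooth map $P$, we obtain
\[
\|q_k\|^2\le\tau\ip{q_k}{z_k},\qquad z_{k+1}=DP(w(Z_k))(z_k-2q_k)+q_k,\qquad z_1=V.
\]
Lemma~\ref{cone} gives $z_k\in\mathcal K_{X_k}\setminus\{0\}$ for all $k$. In particular, the linear map $V\mapsto\Pi_{X_k}z_k$ is injective, and hence maps $T_{X_1}$ onto $T_{X_k}$.

{\it Step 2: $\xi$ lies strictly inside the cone.} Let $Z^*$ be a saddle state with $\|w(Z^*)-X^*\|_2\le\sigma$, and take $\xi,\theta$ from Lemma~\ref{trap}. By \eqref{DT},
\[
\theta\xi=Q\xi+E(I-2Q)\xi .
\]
We have $Q\xi\in T_{X^*}$ and $\|E\|<1/2$, and \eqref{close} gives $\|I-2Q\|\le9/7$. Hence $\|\Pi_{X^*}^\perp\xi\|<9/14$, and
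\[
\|\Pi_{X^*}\xi\|-\|\Pi^\perp_{X^*}\xi\|>(\sqrt{115}-9)/14>1/10 .
\]
Take the ball $\mathcal O$ of Lemma~\ref{trap} for $a=1/20$. Shrink it so that $\|\Pi_X\xi\|-\|\Pi_X^\perp\xi\|>1/10$ for all $X\in P(w(\mathcal O))$. By the Lindel\"of property, countably many of these balls cover all such saddle states.

{\it Step 3: transversality.} A run from $\mathcal U$ that converges to a saddle state eventually stays in one of these countably many balls. Fix one ball $\mathcal O$, with its vector $\xi$, and fix $k\ge2$. It suffices to show that
\[
\mathcal B=\{X_1\in\mathcal U:\ Z_j\in\mathcal O\text{ for all }j\ge k-1\}
\]
is null. If it is not, it has a Lebesgue density point at which Step~1 applies. Every tangent direction at a density point is a limit of secant directions to points of $\mathcal B$. So Lemma~\ref{trap} gives
\begin{equation}\label{flat}
|\ip\xi{z_k}|\le\|z_k\|/20\qquad\text{for every }V\in T_{X_1}.
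\end{equation}
By Step~1 we can choose $V$ with $\Pi_{X_k}z_k=\Pi_{X_k}\xi/\|\Pi_{X_k}\xi\|$. Then $\|\Pi_{X_k}^\perp z_k\|\le1$ and $\|z_k\|\le\sqrt2$. Since $X_k\in P(w(\mathcal O))$, Step~2 gives
\[
\ip\xi{z_k}\ge\|\Pi_{X_k}\xi\|-\|\Pi_{X_k}^\perp\xi\|>1/10>\sqrt2/20 .
\]
This contradicts \eqref{flat}.

{\noindent\bf Setting (b).} The pair $(W_0,\Lambda_0)$ has a density. Conditioning on $W_0$ shows that $Z_1=P(W_0)+\Lambda_0/\rho$ has a density on $\Sn$. By Lemma~\ref{lift}, almost surely a limit has positive gap.

Cover the saddle states by countably many balls from Lemma~\ref{trap} with $a=1/2$. The points whose orbits stay in one such ball form a Lipschitz graph over a subset of $\xi^\perp$, which is a null set. By Lemma~\ref{lift}, almost surely the run enters none of these sets. So it does not converge to a saddle state.

{\noindent\bf Conclusion of the proof.} In both settings, almost surely a regular limit has $\cH\succeq0$. Let $v_K,v_{K+1}$ be unit eigenvectors of $W^*=C(X^*)+\rho X^*$ for $\mu_K,\mu_{K+1}$. For $V=(v_Kv_{K+1}^T+v_{K+1}v_K^T)/\sqrt2$, formula \eqref{hess} gives
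\[
0\le\ip V{\cH V}\le\gap(W^*)-\rho+L .
\]
This proves (i). For (ii), take $A$ as in Proposition~\ref{generic}. By Lemma~\ref{descent}, every run converges R-linearly to a regular KKT point with invertible $\cH$. By (i), almost surely $\cH\succ0$.\qed

\subsection*{Proof of Theorem~\ref{counter}}
Any nondecreasing $\tau$-Lipschitz function $p$ with $p(0)=0$ defines a function $g$ through \eqref{pdef} and $g(0)=0$. Its derivative is nondecreasing, vanishes at $0$, and has Lipschitz constant at most $\rho\tau/(\lambda(1-\tau))=\ell$. So $g\in\mathcal G$, and it suffices to construct $p$.

Write
\[
Z=\big(\tfrac12+u\big)I+\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},
\]
and call $u$ the \emph{level} and $z=(z_1,z_2)$ the \emph{planar part} of $Z$. Then $\gap(Z)=2|z|$, and $P(Z)$ has level $0$ and planar part $\nu(z):=z/(2|z|)$. Let $2A/\rho$ have planar part $b=(\epsilon,\epsilon)$, where $\epsilon\in(0,\tau/60)$ is sufficiently small. Let $e_1,e_2$ be the standard basis of the plane. Suppose that $p$ takes one value $u'$ at both diagonal entries of $Z$, and that $p(z_2)=v$. Then, by \eqref{T},
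\begin{equation}\label{planar}
T(Z)\text{ has level }u'\text{ and planar part }\nu(z+b-2ve_2)+ve_2 .
\end{equation}

{\it Step 1: collapsing an arc.} For large $c>0$, put $t_0=-c-\frac3{10}$. For $t$ near $t_0$ define
\[
\zeta(t)=\Big(-\sqrt{\tfrac14-(t+c)^2},\ t\Big),\qquad f(t,v)=\nu\big(\zeta(t)+b-2ve_2\big)+ve_2+b .
\]
The curve $\zeta$ is an arc of the circle of radius $\frac12$ about $-ce_2$. We have $\zeta(t_0)=(-\frac25,t_0)$ and $\zeta'(t_0)=(-\frac34,1)$. As $c\to\infty$ with $\epsilon$ fixed, $D\nu(\zeta(t_0)+b)=\frac1{2c}e_1e_1^T+O(c^{-2})$. So at $(t_0,0)$,
\[
f=\big(\epsilon,\epsilon-\tfrac12\big)+O(c^{-1}),\qquad
\partial_tf=-\tfrac3{8c}e_1+O(c^{-2}),\qquad
\partial_vf=e_2+O(c^{-2}).
\]
Apply the implicit function theorem to the ratio $f_1/f_2$. It gives a smooth function $v(t)$ with $v(t_0)=0$ such that $f(t,v(t))$ has constant direction, and
\[
v'(t_0)=\frac{3(1-2\epsilon)}{16\,\epsilon c}+O(c^{-2}).
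\]
Fix $c$ large, and then a short interval $J=[t_0-\eta,t_0]$, so that $0<v'<\tau$ and $|v|<1$ on $J$. The point $x^{(4)}:=\nu(f(t,v(t)))$ does not depend on $t\in J$, and it lies within $O(\epsilon)$ of $(0,-\frac12)$.

{\it Step 2: choosing the maximizer.} Put $x^{(k+1)}=\nu(x^{(k)}+b)$ for $k\ge4$. While the polar angle lies in $[-3\pi/5,0]$, each step increases it by an amount between two positive absolute multiples of $\epsilon$. So for some $r\ge5$, the point $x^{(r)}$ is within $O(\epsilon)$ of $(1,-1)/(2\sqrt2)$.

For $\kappa\in[\epsilon,3\epsilon]$, let $x(\kappa)=\nu(x^{(r)}+b-2\kappa e_1)$. Then $x_1(\kappa)/|x_2(\kappa)|=1+O(\epsilon)$. By the intermediate value theorem, some $\kappa$ in this interval satisfies $\kappa=\epsilon\,(1+x_1(\kappa)/|x_2(\kappa)|)$. With $x^*=x(\kappa)$, this says that
\begin{equation}\label{anti}
b-\kappa e_1=-sx^*,\qquad s=\epsilon/|x_2^*|\in(0,1).
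\end{equation}

{\it Step 3: defining $p$.} Set $p=0$ on $[t_0,\frac12]$ and $p=v$ on $J$. To the left of $J$, continue with slope $\tau$ until the value $-c$ is reached at a point $t_1$, and set $p=-c$ on $(-\infty,t_1]$. On $[\frac12,\frac35]$ let $p$ rise linearly to $2\kappa$; the slope is $20\kappa<\tau$. Set $p=2\kappa$ on $[\frac35,4]$.

Put $u_r=2\kappa$ and $u_{r-1}=2$. Choose $u_{r-2},\dots,u_1$ successively, each sufficiently larger than the last. Then $p$ has a piecewise linear continuation, with slopes in $[0,\tau]$, such that
\[
p=u_{k+1}\ \text{ on }[u_k-1,u_k+2]\quad(2\le k\le r-1),\qquad p=u_2\ \text{ on }[u_1,\infty).
\]
This $p$ is nondecreasing, $\tau$-Lipschitz and smooth outside a finite set, and $p(0)=0$.

{\it Step 4: the runs.} Let $\mathcal Z$ be the set of $Z$ whose diagonal entries exceed $u_1$, and which satisfy $z_2<t_1$ and
\[
\nu(z+b+2ce_2)-ce_2\in\zeta(\operatorname{int}J).
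\]
It is open. It is also nonempty: take $z+b+2ce_2$ to be a large multiple of $\zeta(t)+ce_2$, whose second coordinate is negative, and then take the level large.

Let $Z_1\in\mathcal Z$ and apply \eqref{planar} repeatedly.
\begin{itemize}
\item $Z_2$ has level $u_2$ and planar part $\zeta(t)$ for some $t\in J$.
\item $Z_3$ has level $u_3$ and planar part $f(t,v(t))-b$. Its off-diagonal entry lies in $(t_0,\frac12)$.
\item For $4\le k\le r$, $Z_k$ has level $u_k$ and planar part $x^{(k)}$.
\end{itemize}
The formula applies at each of these steps, because for $2\le k<r$ the diagonal entries of $Z_k$ lie in $[u_k,u_k+1]$.

The diagonal entries of $Z_r$ are $\frac12\pm\frac1{2\sqrt2}+O(\epsilon)$, and its off-diagonal entry is $-\frac1{2\sqrt2}+O(\epsilon)$. So $p(Z_r)=\diag(2\kappa,0)$, which has planar part $\kappa e_1$. Hence $Z_{r+1}=X^*+\diag(2\kappa,0)$, where $X^*\in\mathcal P_1$ has planar part $x^*$.

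The entries of $Z_{r+1}$ lie in the interiors of the same intervals of constancy of $p$ as those of $Z_r$. By \eqref{anti}, $w(Z_{r+1})$ has planar part $x^*-\kappa e_1+b=(1-s)x^*$. Thus $T(Z_{r+1})=Z_{r+1}$ and $\gap(W^*)=\rho(1-s)>0$. Moreover, $g''=0$ near the entries of $X^*$. On the one-dimensional tangent space, \eqref{hess} therefore gives
\[
\cH=\gap(W^*)-\rho=-\rho s<0 .
\]
Finally, the map $(Y_0,\Lambda_0)\mapsto Z_1=P(W_0)+\Lambda_0/\rho$ is continuous on the open set $\{\gap(W_0)>0\}$ and maps it onto $\Sn$. The preimage of $\mathcal Z$ is the required open set of starts.\qed

\end{document}
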